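# Online A-Optimal Design as a Bandit Problem with Known Trend

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online A-optimal design, where a learner estimates a linear model from $T$ observations taken at $K$ known covariates in $\mathbb R^d$, each with its own unknown noise variance. For $K>d$, Fontaine, Perrault, Valko and Perchet left the optimal regret between $T^{-3/2}$ and $T^{-5/4}\ln T$. We close this gap. As in the known-trend bandit of Bouneffouf and Féraud, the gain from an observation is an unknown amplitude times a known trend, and only the amplitude has to be learned. Our algorithm, Known-Trend Design (KTD), exceeds the oracle risk by a fraction $O(\sqrt{(K-d)/T}+K\ln T/T)$, whatever the covariates and the variances. A lower bound matches the first term up to a constant and the second up to the logarithm. The minimax regret therefore has exact order $T^{-3/2}$, and its leading term is governed by the number $K-d$ of redundant covariates.

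## I. Introduction

The classical problem of optimal design is the following. There are $K$ possible experiments, and each returns a noisy linear measurement of an unknown vector $\beta\in\mathbb R^d$. A statistician divides $T$ observations among them so as to minimize the squared error in estimating $\beta$. When the noise variances are known, the best division solves a convex program, and its risk has the form $L^*/T$.

The online variant has unknown variances that differ between experiments. The experiments become the arms of a bandit, and the regret is the risk in excess of $L^*/T$. The authors of [2] obtain regret $O(T^{-2}\ln^2T)$ when $K=d$. When $K>d$, the learner must also discover which experiments to abandon, and they prove an upper bound $O(T^{-5/4}\ln T)$ and a lower bound $\Omega(T^{-3/2})$. What is the true rate, and how does it depend on $K$ and $d$?

Our formulation resembles the bandit problem with known trend [1]. There, the expected reward of an arm is an unknown constant multiplied by a known function of its number of pulls. The player estimates the constant, applies the function exactly, and accounts for the regret through the cumulative trend.

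Optimal design has this structure once the use of an arm is measured by its accumulated precision, that is, its number of pulls divided by its variance. The trend is then known, although it couples the arms, and the unknown variance is the price of one unit of precision. We keep the cumulative trend intact inside the algorithm. Its curvature absorbs the estimation noise, except for a part whose total weight is $K-d$. This gives
$$R(T)\le C\,\frac{L^*}{T}\left(\sqrt{\frac{K-d}{T}}+\frac{K\ln T}{T}\right),$$
where $C$ is an absolute constant for Gaussian noise.

Section II discusses earlier work. Section III gives the model, the algorithm and the proof of the upper bound. Section IV constructs the instances that give the lower bounds, and Section V concludes.

## II. RELATED WORK

For design with known variances we refer to [3]. The formula that we use for the optimal risk is due to Elfving [4]; see [5] for its conic form.

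Allocation with unknown variances was studied as a bandit problem in [6], [7] for estimating several means equally well, and in [8] for stratified sampling. In [9], the authors minimize a norm of the vector of variances of the sample means. For Gaussian arms and the sum of these variances, their relative regret has order $K\ln T/T$. Local lower bounds for the maximum norm are studied in [10]. Each arm has its own parameter in all these works, which corresponds to $K=d$.

Another line of work optimizes a general function of the averaged outcomes or of the sampling proportions [11], [12]. Its bounds involve Lipschitz or smoothness constants, which are unbounded for the design criterion near singular designs. The algorithm of [2] combines the method of [12] with forced sampling. To our knowledge, [2] has the best bounds stated for $K>d$.

Several of our tools come from online learning. Leaving a known convex term unlinearized is the principle of regularized dual averaging [13]. The square-root regularizer comes from [14], [15], and stabilization by a logarithmic barrier from [16]. Absorbing part of the bound into the regret itself follows [15], [17]. Lewis weights [18] have been used to replace a number of rows by a rank in [19], [20].

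We take from [1] the language of amplitude and trend, and we do not use its regret bound. The new steps are a curvature estimate for the design criterion (Lemma 3) and a square-root regularizer weighted by the Lewis weights of the linear dependencies among the covariates (Lemma 2).

## III. PROBLEM STATEMENT

The covariates $x_1,\dots,x_K$ are known and span $\mathbb R^d$. Let $X$ be the matrix with these rows, and put $r=K-d$. A pull of arm $k$ returns
$$y=x_k^\top\beta+\sigma_k\xi ,$$
where $\beta$ and $s_k=\sigma_k^2>0$ are unknown. The noise $\xi$ is drawn afresh from a law that may depend on $k$, with
$$E\xi=0,\qquad E\xi^2=1,\qquad E\exp(\xi^2/\kappa^2)\le2 .$$
Gaussian noise satisfies this with $\kappa=2$. Any finite family of nondegenerate centered sub-Gaussian noises satisfies it for some $\kappa$.

The target is $A\beta$ for a known nonzero matrix $A$. The choice $A=I$ is A-optimality. Other choices give c-optimality and average prediction error. Products, ratios and inequalities between vectors are coordinatewise. For $w\ge0$, put
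$$M(w)=\sum_kw_kx_kx_k^\top,\qquad f(w)=\operatorname{tr}\big(AM(w)^{-1}A^\top\big),$$
with $f(w)=\infty$ if $M(w)$ is singular. For fixed pull counts $n=(n_k)$, the best linear unbiased estimator of $A\beta$ has risk $f(n/s)$.

**Definition 1.** For a probability vector $p$, let $L(p)=f(p/s)$, and let $L^*=\inf_pL(p)$. As in [2], the regret of a policy with final counts $n$ is
$$R(T)=E[f(n/s)]-L^*/T .$$

**Definition 2.** The trend of arm $k$ is the known function
$$D_k(w)=-\partial_kf(w)=\|AM(w)^{-1}x_k\|^2 .$$
Sampling arm $k$ lowers the risk at the rate $s_k^{-1}D_k(w)$, where $w=n/s$. The cumulative function of the trend is $-f$.

**Definition 3.** Let the columns of $Z\in\mathbb R^{K\times r}$ be a basis of $\ker X^\top$. Denote the rows of $Z$ by $z_k$, and let $J=\{k:z_k\ne0\}$. Given $\tilde s>0$, the Lewis weights $(\ell_k)_{k\in J}$ minimize
$$\ln\det\sum_{k\in J}\frac{\tilde s_k}{\ell_k}z_kz_k^\top\quad\text{subject to }\ \ell_k>0,\ \ \sum_{k\in J}\ell_k=r .$$
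A minimizer exists because the objective tends to infinity when some $\ell_k$ tends to zero. We set $\ell_k=0$ outside $J$, so $\ell=0$ when $r=0$.

### A. Optimal Design with Known Trend

A *play* of arm $k$ consists of two pulls $y,y'$. It yields $Q=(y-y')^2/2$, an unbiased estimate of $s_k$. In each round, KTD plans a vector $w_t$ of precisions from the exact function $f$ and estimated prices. It then converts the plan into sampling probabilities.

**Algorithm 1: The KTD algorithm**

**Require:** $X$, $A$, $T\ge3$ and $\Lambda\ge1$. Put $m=\lceil\Lambda\ln T\rceil$ and $N=\lfloor T/2\rfloor-Km$.

1. Play each arm $m$ times, and let $\tilde s_k$ be the mean of its values of $Q$. We call this the pilot.
2. Rescale $A$ so that $\inf_{w>0}\{f(w)+\langle\tilde s,w\rangle\}=2$. Compute $\ell$ and set
$$\mathcal W=\{w>0:f(w)+\langle\tilde s,w\rangle\le7\},\qquad \psi(w)=-\sum_k\Big(\sqrt{T\ell_k\tilde s_kw_k}+\Lambda\ln(\tilde s_kw_k)\Big).$$
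3. **For** $t=1,\dots,N$ **do**
   - Let $w_t$ minimize $\Phi_t(w)=tf(w)+\sum_{j<t}\langle h_j,w\rangle+\psi(w)$ over $\mathcal W$.
   - Let $\hat s_{t,k}$ be the mean of all values of $Q$ obtained so far from arm $k$, clipped to $[\tilde s_k/2,2\tilde s_k]$.
   - Draw $k_t$ from $p_t=\hat s_tw_t/\langle\hat s_t,w_t\rangle$, play it, and observe $Q_t$.
   - Set $h_{t,k}=Q_t\mathbf 1\{k=k_t\}/p_{t,k}$.
4. Return the least squares estimator $\hat\beta$ that gives weight $1/\hat s_{N+1,k}$ to each observation of arm $k$.

If some $\tilde s_k$ is zero, every $p_t$ is taken uniform and the estimator is unweighted. If $T$ is odd, the last pull is arbitrary and the estimator ignores it. Each $w_t$ solves a convex program, and it exists because $\mathcal W$ is bounded and $\psi$ is a barrier for the positive orthant.

**Theorem 1.** *There are constants $\Lambda_0$ and $C$, depending only on $\kappa$, such that for $\Lambda\ge\Lambda_0$ and $T\ge8Km$ the regret of KTD satisfies*
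$$R(T)\le C\,\frac{L^*}{T}\,\rho,\qquad\rho=\sqrt{\frac{K-d}{T}}+\frac{\Lambda K\ln T}{T}.$$
*For Gaussian noise, the same bound holds for the excess error $E\|A(\hat\beta-\beta)\|^2-L^*/T$ of the returned estimator.*

The choice $\Lambda=\ln T$ needs no knowledge of $\kappa$, and it gives $R(T)=O(T^{-3/2})$ on every instance.

### B. Proof of Theorem 1

Lemma 1 shows that errors in carrying out a plan have a second-order cost. Lemmas 2 and 3 bound the sensitivity of a plan to one observation. Lemma 4 deduces that the plans are nearly optimal, and Lemma 5 transfers this to the sampling probabilities. Throughout, $C$ denotes constants that depend only on $\kappa$, and in particular not on $\Lambda$.

Two standard facts are needed.

**Fact 1 (Gauss–Markov, Elfving).** Let $\mathcal V$ be the set of families $V=(v_k)$ with $\sum_kv_kx_k^\top=A$. For $w>0$,
$$f(w)=\min_{V\in\mathcal V}\sum_k\frac{\|v_k\|^2}{w_k},$$
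and the minimum is attained at $V(w)$, given by $v_k=w_kAM(w)^{-1}x_k$. Hence $f$ is convex, nonincreasing and homogeneous of degree $-1$. Put $g=\min_{V\in\mathcal V}\sum_k\sigma_k\|v_k\|$. Optimizing over $p$ or $w$ for fixed $V$ gives
$$L^*=g^2,\qquad\inf_{w>0}\{f(w)+\langle s,w\rangle\}=2g .$$

For the second fact, attach an i.i.d. sequence of plays to each arm. Let $\bar\epsilon_k(j)$ be the mean of $Q/s_k-1$ over the first $j$ plays of arm $k$. Let $\nu_k$ be the final number of plays of arm $k$, and put $\bar\nu_k=m+\sum_tp_{t,k}$.

**Fact 2 (Bernstein bounds).** We have $E\bar\epsilon_k(j)^2\le C/j$. If $\Lambda_0$ is large enough, there is an event $\mathcal G$ of probability at least $1-T^{-4}$ on which, for all $k$ and all $m\le j\le T$,
$$|\bar\epsilon_k(j)|\le C\sqrt{\frac{\ln T}{j}}\le\frac12,\qquad|\nu_k-\bar\nu_k|\le C\sqrt{\bar\nu_k\ln T}\le\frac{\bar\nu_k}{2}.$$

The first bound is Bernstein's inequality with a union bound, since $E\exp(Q/(s_k\kappa^2))\le4$. For the second, $E\exp(\theta(\nu_k-\bar\nu_k)-\theta^2\bar\nu_k)\le1$ whenever $|\theta|\le1$. Apply Markov's inequality to all $\theta=\pm2^{-i}$ with $0\le i\le\log_2T$, and then choose $|\theta|$ within a factor two of $\sqrt{\ln T/\bar\nu_k}$.

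The ratios to be bounded do not change when $A$ is rescaled. In the rest of this proof, $f$, $L$ and $g$ therefore refer to the matrix rescaled in step 2.

For $V\in\mathcal V$ and $w>0$, define the gap
$$G(V,w)=\sum_k\frac{\|v_k\|^2}{w_k}+\langle s,w\rangle-2g=\sum_k\frac{(\|v_k\|-\sigma_kw_k)^2}{w_k}+2\Big(\sum_k\sigma_k\|v_k\|-g\Big).\tag{1}$$
Both terms on the right are nonnegative. Write
$$G(w)=\min_VG(V,w)=f(w)+\langle s,w\rangle-2g .$$
For a probability vector $p>0$,
$$g\,G(V,gp/s)=\sum_k\frac{s_k\|v_k\|^2}{p_k}-g^2,\qquad g\,G(gp/s)=L(p)-g^2.\tag{2}$$

**Lemma 1.** *If $w'\ge w/4>0$, then*
$$G(V,w')\le8\,G(V,w)+2\sum_k\frac{s_k(w_k-w'_k)^2}{w'_k}.$$
*The same inequality holds between $G(w')$ and $G(w)$.*

*Proof.* In (1), use
$$(\|v_k\|-\sigma_kw_k')^2\le2(\|v_k\|-\sigma_kw_k)^2+2s_k(w_k-w_k')^2$$
and $1/w_k'\le4/w_k$. For the last claim, take $V=V(w)$. ∎

For $w>0$, let $W=\operatorname{diag}(w)$. Let $H(w)$ be the orthogonal projection onto the column space of $W^{1/2}X$, and put $P(w)=I-H(w)$. Their traces are $d$ and $r$. Since $P(w)$ projects onto the column space of $W^{-1/2}Z$,
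$$P_{kk}(w)=\frac1{w_k}\,z_k^\top\Big(\sum_{j\in J}\frac{z_jz_j^\top}{w_j}\Big)^{-1}z_k ,\tag{3}$$
which is zero outside $J$.

**Lemma 2.** *For every $w>0$,*
$$\sum_{k\in J}P_{kk}(w)\sqrt{\frac{\tilde s_kw_k}{\ell_k}}\le\sqrt{r\,\langle\tilde s,w\rangle}.$$

*Proof.* Assume $r\ge1$, and put $w^0_k=\ell_k/\tilde s_k$ for $k\in J$. Only these coordinates enter (3). The partial derivative of the objective in Definition 3 with respect to $\ell_k$ is $-P_{kk}(w^0)/\ell_k$. At the minimizer, it does not depend on $k$. Both $P_{kk}(w^0)$ and $\ell_k$ sum to $r$, so $P_{kk}(w^0)=\ell_k$.

Put $\omega_k=w_k/w_k^0$. Fix $\theta>0$ and let $S=\{k\in J:\omega_k>\theta\}$. Let $U$ and $U'$ be the sums of $z_kz_k^\top/w_k$ over $S$ and over $J\setminus S$. Then
$$\sum_{k\in S}P_{kk}(w)=\operatorname{tr}\big(U(U+U')^{-1}\big)=r-\operatorname{tr}\big(U'(U+U')^{-1}\big).$$
These two expressions show that the sum is nonincreasing in $U'$ and nondecreasing in $U$, in the semidefinite order. Replacing $w$ by $\theta w^0$ increases $U$ and decreases $U'$. As (3) is invariant under scaling,
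$$\sum_{k\in S}P_{kk}(w)\le\sum_{k\in S}\ell_k .$$
Integrating over $\theta$ with respect to $d\sqrt\theta$ gives
$$\sum_{k\in J}P_{kk}(w)\sqrt{\omega_k}\le\sum_{k\in J}\ell_k\sqrt{\omega_k}=\sum_k\sqrt{\ell_k\tilde s_kw_k}.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

Let $\mathcal E$ be the event $s/2\le\tilde s\le2s$. It depends only on the pilot, and $\mathcal G\subset\mathcal E$. Fact 1, applied to $\tilde s$, gives $f(w)\langle\tilde s,w\rangle\ge1$. Hence $1/7\le\langle\tilde s,w\rangle\le7$ on $\mathcal W$. On $\mathcal E$ we obtain
$$\tfrac12\le g^2\le2,\qquad\tfrac14s\le\hat s_t\le4s,\qquad\tfrac1{14}\le\langle\hat s_t,w_t\rangle\le14,\qquad\tfrac1{56}sw_t\le p_t\le56\,sw_t.\tag{4}$$

Fix a round $t$, and write $w=w_t$, $(v_k)=V(w)$, $H=H(w)$ and $P=P(w)$. For $u\in\mathbb R^K$, let $Y$ be the matrix with rows $Y_k=u_kv_k^\top/\sqrt{w_k}$. Define
$$b_k=\Lambda+\sqrt{T\ell_k\tilde s_kw_k},\qquad\|u\|_t^2=t\|HY\|_F^2+\sum_kb_ku_k^2,\qquad\lambda_k=\sup_{u\ne0}\frac{|u_k|}{\|u\|_t}.$$
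For $u>-1$, define the Bregman divergence
$$B(u)=\Phi_t(w+wu)-\Phi_t(w)-\langle\nabla\Phi_t(w),wu\rangle .$$

**Lemma 3.** *We have $B(u)\ge\min\{\|u\|_t^2/10,\ \|u\|_t/20\}$. Moreover, on $\mathcal E$,*
$$\sum_ks_kw_k\lambda_k^2\le\frac{4d}{t}+16\sqrt{\frac{7r}{T}}+\frac{10\,G(w)}{\Lambda}.$$

*Proof.* First suppose $\|u\|_t\le1/2$, so that $|u_k|\le1/2$ for all $k$. Put $M=M(w)$, $M'=M(w+wu)$ and $U=M'-M$. Then
$$M'^{-1}=M^{-1}-M^{-1}UM^{-1}+M^{-1}UM'^{-1}UM^{-1},\qquad M'^{-1}\succeq\tfrac23M^{-1}.$$
Also $AM^{-1}U=Y^\top W^{1/2}X$. The contribution of $tf$ to $B(u)$ is therefore at least
$$\tfrac23\,t\operatorname{tr}\big(Y^\top W^{1/2}XM^{-1}X^\top W^{1/2}Y\big)=\tfrac23\,t\|HY\|_F^2 .$$
For $|x|\le1/2$, both $x-\ln(1+x)$ and $1+x/2-\sqrt{1+x}$ are at least $x^2/10$. So $\psi$ contributes at least $\sum_kb_ku_k^2/10$, and $B(u)\ge\|u\|_t^2/10$.

If $\|u\|_t>1/2$, take $\theta=1/(2\|u\|_t)$. Convexity and $B(0)=0$ give $B(u)\ge B(\theta u)/\theta\ge\|u\|_t/20$.

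For the second claim, put $a_k=\|v_k\|^2/w_k$ and $c_k=s_kw_k$. Then $\|Y_k\|^2=a_ku_k^2$. We split $Y=HY+PY$. Since $H^2=H$, Cauchy–Schwarz gives
$$\|(HY)_k\|^2\le H_{kk}\|HY\|_F^2\le\frac{H_{kk}}t\|u\|_t^2,$$
$$\|(PY)_k\|^2\le\Big(\sum_j|P_{kj}|\sqrt{a_j}\,|u_j|\Big)^2\le\|u\|_t^2\sum_j\frac{P_{kj}^2a_j}{b_j}.$$
Thus $a_k\lambda_k^2\le2H_{kk}/t+2\sum_jP_{kj}^2a_j/b_j$. Summing over $k$, and using $\sum_kP_{kj}^2=P_{jj}$,
$$\sum_ka_k\lambda_k^2\le\frac{2d}t+2\sum_j\frac{P_{jj}a_j}{b_j}.\tag{5}$$

Let $\chi_k=(\sqrt{a_k}-\sqrt{c_k})^2$. By (1), $\sum_k\chi_k\le G(w)$. We also have
$$c_k\le2a_k+2\chi_k,\qquad a_k\le2c_k+2\chi_k,\qquad\lambda_k^2\le1/b_k\le1/\Lambda,\qquad P_{kk}\le1 .$$
Combining these with (5),
$$\sum_kc_k\lambda_k^2\le\frac{4d}t+8\sum_{j\in J}\frac{P_{jj}c_j}{b_j}+\frac{10\,G(w)}\Lambda .$$
On $\mathcal E$, $c_j/b_j\le2\sqrt{\tilde s_jw_j/(T\ell_j)}$ for $j\in J$. By Lemma 2, the remaining sum is at most $2\sqrt{7r/T}$. ∎

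**Lemma 4.** *If $\Lambda_0$ is large enough, then $E\big[\mathbf 1_{\mathcal E}\sum_{t=1}^NG(w_t)\big]\le CT\rho$.*

*Proof.* Condition on a pilot in $\mathcal E$. Let $V^*$ attain $g$, and put
$$w_k^\circ=\frac{\|v_k^*\|}{\sigma_k}+\frac1{Ts_k}.$$
Then $f(w^\circ)\le g$ and $\langle s,w^\circ\rangle=g+K/T$, so $G(w^\circ)\le K/T$. Also $f(w^\circ)+\langle\tilde s,w^\circ\rangle\le3g+2\le7$, so $w^\circ\in\mathcal W$. Since $\tilde s_kw_k^\circ\ge1/(2T)$,
$$\psi(w^\circ)-\min_{\mathcal W}\psi\le\sqrt{7rT}+\Lambda K\ln(14T).$$

Put $\Phi_t^+=\Phi_t+\langle h_t,\cdot\rangle$, $\Phi_0^+=\psi$ and $\delta_t=\Phi_t^+(w_t)-\min_{\mathcal W}\Phi_t^+$. Because $\Phi_t=\Phi_{t-1}^++f$,
$$\min_{\mathcal W}\Phi_t^+\ge\min_{\mathcal W}\Phi_{t-1}^++f(w_t)+\langle h_t,w_t\rangle-\delta_t .$$
Sum over $t$ and bound $\min_{\mathcal W}\Phi_N^+$ by $\Phi_N^+(w^\circ)$. The conditional mean of $h_t$ given the past is $s$, so
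$$E\sum_tG(w_t)\le K+\sqrt{7rT}+\Lambda K\ln(14T)+E\sum_t\delta_t.\tag{6}$$

To bound $\delta_t$, let $k=k_t$ and $\alpha=Q_tw_{t,k}/p_{t,k}$. By (4), $0\le\alpha\le56\,Q_t/s_k$. The first-order optimality of $w_t$ over the convex set $\mathcal W$ gives
$$\delta_t\le\sup_{u>-1}\{-\alpha u_k-B(u)\}.$$
If $\alpha\lambda_k\le1/20$, then $|u_k|\le\lambda_k\|u\|_t$ and Lemma 3 give $\delta_t\le\frac52\alpha^2\lambda_k^2$. Otherwise, $u_k>-1$ and $B\ge0$ give $\delta_t\le\alpha\le400\,\alpha^3\lambda_k^2$.

Given the past and $k_t$, the second and third moments of $\alpha$ are at most $C$. By (4) and Lemma 3,
$$E[\delta_t\mid\text{past}]\le C\sum_kp_{t,k}\lambda_k^2\le C_1\Big(\frac dt+\sqrt{\frac rT}+\frac{G(w_t)}\Lambda\Big),$$
where $C_1$ depends only on $\kappa$. Take $\Lambda_0\ge2C_1$ and substitute into (6). The terms in $G(w_t)$ can be moved to the left because $G$ is bounded on $\mathcal W$. ∎

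**Lemma 5.** *The nonnegative variable $\Xi=\frac1N\sum_t(L(p_t)-g^2)$ satisfies $E[\mathbf 1_{\mathcal E}\,\Xi]\le C\rho$.*

*Proof.* Work on $\mathcal E$, and put $w'=w_t\hat s_t/s$ and $\epsilon_t=\hat s_t/s-1$. Then $p_t=sw'/\langle s,w'\rangle$ and $w'\ge w_t/4$. Moreover, $G(w')\le4f(w_t)+2\langle\tilde s,w_t\rangle\le28$. Therefore
$$L(p_t)=f(w')\langle s,w'\rangle\le\big(g+G(w')/2\big)^2\le g^2+9\,G(w').$$
By Lemma 1 and (4),
$$G(w')\le8\,G(w_t)+C\sum_kp_{t,k}\epsilon_{t,k}^2 .$$

On $\mathcal E$ the clipping interval contains $s_k$, so clipping cannot increase the error. Each play of an arm adds one value to its sample. It follows that
$$E\Big[\mathbf 1_{\mathcal E}\sum_{t,k}p_{t,k}\epsilon_{t,k}^2\Big]=E\Big[\mathbf 1_{\mathcal E}\sum_t\epsilon_{t,k_t}^2\Big]\le\sum_k\sum_{j=m}^TE\bar\epsilon_k(j)^2\le CK\ln T .$$
Lemma 4 and $N\ge T/4$ give the result. ∎

*The regret.* Let $N'=\lfloor T/2\rfloor=N+Km$, $\bar p=\bar\nu/N'$ and $\hat p=\nu/N'$. The function $L$ is nonincreasing, homogeneous of degree $-1$ and convex. So on $\mathcal E$,
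$$L(\bar p)\le\frac{N'}N(g^2+\Xi)\le g^2+2\,\Xi+C\rho .$$
On $\mathcal G$ we have $\hat p\ge\bar p/2$. Lemma 1, (2) and Fact 2 then give
$$L(\hat p)-g^2\le8\big(L(\bar p)-g^2\big)+2g^2\sum_k\frac{(\hat p_k-\bar p_k)^2}{\hat p_k}\le16\,\Xi+C\rho.\tag{7}$$
Since $f(n/s)\le L(\hat p)/(T-1)$, the ratio $Tf(n/s)/L^*$ is at most $1+C(\Xi+\rho)$ on $\mathcal G$.

Every arm is always pulled at least once, so $n\ge p$ for every probability vector $p$. Hence $f(n/s)\le L^*$, and the ratio never exceeds $T$. By Lemma 5, its expectation is at most $1+C\rho+T^{-3}$. This proves the first claim.

*The estimator.* Suppose that the noise is Gaussian. The allocation and the weights use only differences within plays, which are independent of the sums within plays. Condition on all differences and on the internal randomness. The sample means $\bar y_k$ are then independent, with laws $\mathcal N(x_k^\top\beta,s_k/(2\nu_k))$.

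Write $\hat s=\hat s_{N+1}$, $w=g\hat p/s$, $w'=g\hat p/\hat s$ and $V=V(w')$. Then $A\hat\beta=\sum_kv_k\bar y_k$. By (2), its conditional risk is
$$\sum_k\frac{s_k\|v_k\|^2}{2\nu_k}=\frac{g^2+g\,G(V,w)}{2N'} .$$
We have $G(V,w')=G(w')$. On $\mathcal G$, two applications of Lemma 1, followed by (2), (7) and Fact 2, give
$$G(V,w)\le64\,G(w)+\frac C{N'}\sum_k\nu_k\bar\epsilon_k(\nu_k)^2\le C(\Xi+\rho).$$

On every outcome, Fact 1 bounds the conditional risk by
$$\max_k\frac{s_k}{\hat s_k}\cdot\max_k\frac{\hat s_k}{s_k}\cdot f(2\nu/s)\le4L^*\max_k\frac{s_k}{\tilde s_k}\cdot\max_k\frac{\tilde s_k}{s_k}.$$
Each $\tilde s_k/s_k$ has the law of $\chi_m^2/m$, whose moments of orders $\pm4$ are bounded uniformly in $m\ge10$. We take $\Lambda_0\ge10$. The product of the two maxima then has $L^2$ norm at most $C\sqrt K$. By Cauchy–Schwarz, the complement of $\mathcal G$ adds at most $CT\sqrt K\,T^{-2}\le C\rho$ to the ratio of the risk to $L^*/T$. Lemma 5 completes the proof of Theorem 1. ∎

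## IV. HARD INSTANCES

We assess the upper bound on two families of Gaussian problems with $A=I$. The assessment is by proof, and we report no simulations. The first family shows that the dependence on $K-d$ is optimal. The second shows that the rate in $T$ does not come only from repeated covariates. Suprema are over $\beta$ and the variances.

**Theorem 2.**

*(a) For $T\ge K\ge d\ge1$, there are unit covariates for which every policy satisfies*
$$\sup\frac{R(T)}{L^*/T}\ge\max\Big\{\frac1{16}\sqrt{\frac{K-d}T},\ \frac{d-1}T\Big\}.$$
*The same holds with $E\|\hat\beta-\beta\|^2-L^*/T$ in place of $R(T)$, for every estimator $\hat\beta$.*

*(b) Fix nonzero spanning covariates whose matrices $x_kx_k^\top$ are linearly dependent, as they always are when $K>d(d+1)/2$. There is $c>0$, depending on the covariates, such that for all large $T$ every policy satisfies $\sup TR(T)/L^*\ge c/\sqrt T$.*

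*Proof of (a).* Let the first $r+1$ covariates equal $e_1$, and let the others be $e_2,\dots,e_d$, each with variance $\varepsilon^2$. Put $\eta=\frac12\sqrt{(r+1)/T}$. In instance $0$, the first $r+1$ arms have variance $1+\eta$. Instance $i\in\{1,\dots,r+1\}$ differs only in that $s_i=1$, and it has $L^*=(1+(d-1)\varepsilon)^2$. In every instance, draw $\beta$ from $\mathcal N(0,\tau I)$.

In instance $i$, $f(n/s)$ is infinite unless each of the last $d-1$ arms is pulled. If they are all pulled, the precision collected on $e_1$ is at most $T-(d-1)$. It is also at most $T-\frac\eta2(T-n_i)$. Hence
$$Tf(n/s)\ge1+\max\Big\{\frac{d-1}T,\ \frac\eta2\Big(1-\frac{n_i}T\Big)\Big\}.\tag{8}$$

If $r=0$, take $i=1$ and use only the first term. If $r\ge1$, choose $i$ with $E_0n_i\le T/(r+1)$. The divergence between the joint laws of $\beta$ and the history in instances $0$ and $i$ is
$$E_0[n_i]\,\frac{\eta-\ln(1+\eta)}2\le\frac{T\eta^2}{4(r+1)}=\frac1{16}.$$
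Pinsker's inequality gives $E_i[n_i]/T\le1/2+1/4$. The second term in (8) therefore has mean at least $\eta/8\ge\frac1{16}\sqrt{r/T}$. The supremum over $\beta$ is at least the average, and letting $\varepsilon\to0$ proves the claim for $R(T)$.

For any estimator, the Bayes risk in instance $i$ is at least the expected trace of the posterior covariance, $E_i\operatorname{tr}(M(n/s)+I/\tau)^{-1}$. As $\tau\to\infty$, this trace increases to $f(n/s)$. There are finitely many pairs $(n,i)$, so the trace satisfies (8) up to an error that tends to zero uniformly. Let $\tau\to\infty$ and then $\varepsilon\to0$. ∎

*Proof of (b).* Constants here may depend on the covariates. Choose $u\ne0$ with $\sum_ku_kx_kx_k^\top=0$ and $\|u\|_\infty\le1/2$. Set $s_k=D_k(\mathbf 1)>0$. Then $\mathbf 1$ minimizes $f+\langle s,\cdot\rangle$, because the gradient vanishes there. So do $\mathbf 1\pm u$, because $M(\mathbf 1\pm u)=M(\mathbf 1)$ and $\langle s,u\rangle=0$.

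For small $\eta>0$, consider the variances $s^\pm=s\pm\eta u$, with associated quantities $g^\pm$, $G^\pm$ and $L^\pm$. Evaluating at $\mathbf 1\mp u$ gives
$$2g^\pm\le2g\pm\eta\langle u,\mathbf 1\rangle-\eta\|u\|^2 .$$
Hence $G^+(w)+G^-(w)\ge2\eta\|u\|^2$ for every $w>0$.

For a probability vector $p>0$, put $w^\pm=g^\pm p/s^\pm$. Their coordinatewise ratio is $1+O(\eta)$, uniformly in $p$. Lemma 1 gives $G^-(w^+)\le8G^-(w^-)+O(\eta^2)$. For small $\eta$, we thus have $G^+(w^+)+8G^-(w^-)\ge\eta\|u\|^2$. By (2), there is $c_1>0$ such that
$$\Big(\frac{L^+(p)}{(g^+)^2}-1\Big)+\Big(\frac{L^-(p)}{(g^-)^2}-1\Big)\ge c_1\eta .$$
This extends to all $p$: by continuity when the design is nonsingular, and trivially otherwise.

With $\beta=0$, the divergence between the two laws of the history is $O(T\eta^2)$. Taking $\eta=c_2/\sqrt T$ with $c_2$ small makes their total variation distance at most $1/2$. Both brackets above are nonnegative, so their expectations under the respective laws sum to at least $c_1\eta/2$. ∎

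## V. CONCLUSION

We have treated online A-optimal design as a bandit with a known trend and unknown amplitudes. For $K>d$, our bounds close the gap left in [2] at $T^{-3/2}$, with no logarithmic factor. For Gaussian noise, Theorems 1 and 2 show that the minimax relative regret is
$$\Theta\Big(\sqrt{(K-d)/T}\Big)\qquad\text{whenever }K>d\ \text{ and }\ \frac{T}{\ln^2T}\ge\frac{CK^2}{K-d},$$
with absolute constants. This holds both for the design criterion and for the actual estimation error.

Three questions remain open. The lower-order term is determined only up to a factor $\ln T$. Our bound on the error of the returned estimator uses Gaussian noise, although the bound on $R(T)$ does not. Finally, Lemma 1 does not cover nonsmooth criteria such as E- and G-optimality.
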